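# A Short Proof of the Hop-Constrained Partition Inequalities for L = 2, 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ edge-connected $L$-hop-constrained network design problem asks for a cheapest subgraph in which every demand pair is joined by $k$ edge-disjoint paths with at most $L$ edges each. For $k\ge 2$ and $L\in\{2,3\}$, Diarrassouba and Mahjoub gave four families of valid partition inequalities, two for rooted demands and two for disjoint demands, each with its own proof. We derive all four from one counting identity, obtained by marking the last edge of every path. The proof is self-contained. For the same $k$ and $L$, it applies to any demand set, provided that one class of the partition is joined by a demand to each of the other classes.

**Keywords.** Survivable network, hop constraint, edge-disjoint paths, partition inequality, double counting.

## 1 Introduction

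Consider an undirected graph $G=(V,E)$, possibly with parallel edges, and a set $D$ of node pairs $\{s,t\}$, the *demands*. Each demand has a *source* $s$ and a *destination* $t$. Fix integers $k\ge2$ and $L\ge2$. We call $F\subseteq E$ a *solution* if, for every demand $\{s,t\}$, the graph $(V,F)$ has $k$ edge-disjoint $st$-paths of length at most $L$. Given edge weights, the *$k$ edge-connected $L$-hop-constrained network design problem* ($k$HNDP) asks for a solution of minimum weight. It models networks that must keep short connections when up to $k-1$ links fail.

In [3], Huygens et al. study the case $k=2$, for which they introduce partition inequalities for demands with a common source. In [1], Diarrassouba and Mahjoub give partition inequalities for every $k\ge2$ and $L\in\{2,3\}$, for both rooted and disjoint demands. These are their Theorems 4.1 and 4.2, which we take as the main result of that paper. In [2], Diarrassouba et al. pursue the polyhedral and algorithmic study of the problem. We did not have access to the full text of [2], so our comparisons refer to [1], which contains the only earlier proof of these theorems that we have seen.

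That proof consists of four separate arguments. Both arguments for $L=3$ sort the nodes into $2k+1$ classes by distance and degree, split into two cases according to the class sizes, and combine estimates on the edges between classes. The argument for disjoint demands and $L=2$ is written out under the additional assumption that every edge between two destinations serves both of them.

In this work, we replace each edge by two opposite arcs and count the arcs that do not end any of the chosen paths. For $L=2$, one inequality at each node suffices. For $L=3$, we only have to bound the size of one node set, and each of the two bounds is a single double count.

Some ingredients come from earlier work. Shrinking the classes and summing degrees are standard, and both are used in [1]. Directing an undirected model to obtain partition inequalities is also standard; see Magnanti and Raghavan [4]. Two observations appear in another form in [1, Sections 4.4–4.6]: a path that leaves the source class at once uses an edge at its own source, and a node with fewer than two neighbours adjacent to the root has an edge that cannot serve its other end. Our contribution is the count that makes the node classes, the case splits and the additional assumption unnecessary.

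Section 2 states the inequalities and then proves them, and Section 3 contains some closing remarks.

We end this section with notation. Paths have no repeated nodes, and their length is their number of edges. The sets of sources and destinations are $S_D$ and $T_D$. The demands are *rooted* if $S_D=\{s\}$, and *disjoint* if no two of them share a source or a destination. For a partition $\pi$ of $V$, $\delta(\pi)$ is the set of edges joining different classes. For $x\in\mathbb R^E$ and $C\subseteq E$, we write $x(C)=\sum_{e\in C}x(e)$. An inequality is *valid* if the incidence vector of every solution satisfies it.

## 2 Hop-Constrained Partition Inequalities

Throughout this section, $k\ge2$ and $\pi=(V_0,V_1,\dots,V_p)$ is a partition of $V$ with $p\ge1$. All the inequalities have the form

$$x(\delta(\pi))\ \ge\ \left\lceil \frac{(k+\alpha)\,p}{2}\right\rceil. \tag{2.1}$$

The results are stated in Sections 2.1 and 2.2 and proved in Sections 2.3–2.5.

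### 2.1 Inequalities for rooted and disjoint demands

The next two statements are Theorems 4.1 and 4.2 of [1].

**Theorem 2.1** *Suppose that the demands are rooted at $s\in V_0$ and that each of $V_1,\dots,V_p$ meets $T_D$. Then (2.1) is valid with $\alpha=1$ if $L=2$, and with $\alpha=\frac{2}{k+1}$ if $L=3$.*

**Theorem 2.2** *Suppose that the demands are disjoint, that $S_D\subseteq V_0$, and that each of $V_1,\dots,V_p$ meets $T_D$. Then (2.1) is valid with $\alpha=\lceil k/2\rceil$ if $L=2$, and with $\alpha=\frac{k}{k+1}$ if $L=3$.*

### 2.2 Inequalities for general demands

We prove both theorems at once, in the following form.

**Theorem 2.3** *Suppose that for each $i=1,\dots,p$ there is a demand $\{s_i,t_i\}$ with $s_i\in V_0$ and $t_i\in V_i$, and that no node occurs more than $q$ times in the list $s_1,\dots,s_p$. Then (2.1) is valid in each of the following cases:*

*i) $L=2$ and $\alpha=\left\lceil \frac{k}{q+1}\right\rceil$;*

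*ii) $L=3$ and $\alpha=\frac{k}{k+q}$;*

*iii) $L=3$ and $\alpha=\frac{2}{k+1}$.*

To deduce the first two theorems, choose a destination $t_i$ in each $V_i$, $i\ge1$, and let $s_i$ be its source. Theorem 2.1 follows from i) and iii) with $q=p$, since $\lceil k/(p+1)\rceil\ge1$. Theorem 2.2 follows from i) and ii) with $q=1$.

### 2.3 Graph transformation

Let $F$ be a solution. In $(V,F)$, shrink each class $V_i$ to a node $v_i$, deleting loops and keeping parallel edges. The resulting graph $H$ has edge set $F\cap\delta(\pi)$. Put $r=v_0$ and $T=\{v_1,\dots,v_p\}$. Degrees and adjacency below refer to $H$.

For each $i\ge1$, take $k$ edge-disjoint $s_it_i$-paths of length at most $L$ in $(V,F)$. Each becomes a walk in $H$, from which we extract a path from $r$ to $v_i$. We call these paths *routes*. If $v_i$ is adjacent to $r$ and has no route of length 1, we replace one of its routes by an edge $rv_i$. This edge lies on no other path from $r$ to $v_i$, so edge-disjointness is preserved. The routes have three properties.

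- **(a)** Each $v\in T$ is the end of exactly $k$ routes, which are edge-disjoint and have length at most $L$. In particular, $\deg(v)\ge k$.
- **(b)** Each neighbour of $r$ is the end of a route of length 1.
- **(c)** Each edge at $r$ is the first edge of at most $q$ routes of length exactly $L$.

Only (c) needs an argument. A route of length $L$ to $v_i$ has kept all the edges of its original path, so its first edge is incident to $s_i$ in $G$. An edge at $r$ has just one end in $V_0$, and this end equals $s_i$ for at most $q$ indices $i$. By (a), each such index contributes at most one route through that edge.

Now replace every edge of $H$ by two opposite arcs, and traverse each route starting from $r$. Call an arc *final* if it is the last arc of some route, and *spare* otherwise. By (a), exactly $k$ final arcs enter each node of $T$. Every arc entering $r$ is spare. Hence, if $f$ is the number of spare arcs,

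$$2\,|F\cap\delta(\pi)|=kp+f. \tag{2.2}$$

Since $|F\cap\delta(\pi)|$ is an integer, it remains to show that $f\ge\alpha p$.

### 2.4 Proof of Theorem 2.3 for L = 2

Let $v\in T$, and let $f_v$ be the number of spare arcs leaving $v$. Arcs entering $r$ are spare, so at most $f_v$ edges join $v$ to $r$. Every final arc leaving $v$ ends a route $(r,v,w)$, which starts with one of these edges. By (c), at most $qf_v$ final arcs leave $v$. Therefore

$$k\le\deg(v)\le (q+1)f_v ,$$

and so $f_v\ge\lceil k/(q+1)\rceil$. Summing over $v\in T$ proves i). □

### 2.5 Proof of Theorem 2.3 for L = 3

Let $B$ be the set of nodes of $T$ whose outgoing arcs are all final. A spare arc leaves each node of $T\setminus B$, and all arcs entering $r$ are spare. Thus

$$p\le f+|B| \qquad\text{and}\qquad \deg(r)\le f. \tag{2.3}$$

No node of $B$ is adjacent to $r$, since its arc to $r$ would be spare. Consequently,

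$$\text{every arc } (v,w) \text{ with } v\in B \text{ ends a route } (r,u,v,w) \text{ of length exactly } 3. \tag{2.4}$$

*Proof of ii).* At least $k|B|$ arcs have their tail in $B$, so by (2.4) there are at least $k|B|$ routes of length 3. By (c),

$$k|B|\le q\deg(r)\le qf.$$

With (2.3), this gives $p\le(1+q/k)f$, that is, $f\ge \frac{k}{k+q}\,p$.

*Proof of iii).* Let $N$ be the set of neighbours of $r$, and let $v\in B$. Applying (2.4) to any arc leaving $v$ shows that $v$ has a neighbour $u\in N$. Applying it to an arc $(v,u)$ gives a route $(r,u',v,u)$, so $v$ has a second neighbour $u'\in N\setminus\{u\}$. Hence at least two final arcs go from $v$ to $N$.

On the other hand, each node of $N$ receives exactly $k$ final arcs, and by (b) at least one of them comes from $r$. Counting the final arcs from $B$ to $N$, we obtain

$$2|B|\le (k-1)|N|\le(k-1)\deg(r)\le(k-1)f.$$

With (2.3), this gives $p\le \frac{k+1}{2}f$, that is, $f\ge\frac{2}{k+1}\,p$. □

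## 3 Concluding remarks

We have derived the four Hop-Constrained partition inequalities of [1], for all $k\ge2$ and $L\in\{2,3\}$, from the identity (2.2). The classes of the partition may have any size and may contain non-terminal nodes. The type of demand set enters only through the number $q$ in property (c), so the proof also covers demand sets that are neither rooted nor disjoint, under the hypothesis of Theorem 2.3. We have not examined when the inequalities of that theorem define facets, and we make no claim for $L\ge4$.
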